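\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{EV Charging with Prices That Fall with Past Demand:\\ Unique Mean Field Equilibrium and the\\ Cooperative Threshold for Sticky Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the charging game of Bo, Liu and Wang, in which $N$ vehicles with a common quadratic cost and unconstrained charging rates interact through a linear sticky price. They obtain $O(N^{-1/2})$-Nash and $O(N^{-1/2})$-socially optimal strategies under two nondegeneracy hypotheses and a parameter restriction. We prove that the non-cooperative result needs none of these. It also extends to Lipschitz prices that are nonlinear, path-dependent and subject to common noise, provided that the price does not rise with past demand and does not fall too steeply with current demand. On every horizon the mean field equilibrium exists and is unique. For large $N$ and data with bounded empirical second moments, it yields an $O(1/N)$-Nash equilibrium, and every open-loop $\epsilon$-Nash equilibrium lies within $O(\sqrt\epsilon+N^{-1/2})$ of this one. For the linear sticky price, we determine the critical horizon of the cooperative game. Below it the decentralized strategies are $O(1/N)$-optimal, and above it the social cost is unbounded below. An explicit inequality on the parameters is necessary and sufficient for this horizon to be infinite.
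\end{abstract}

\section{Introduction}

A large fleet of electric vehicles (EVs) moves the price at which it charges, so the charging decisions of its members are coupled. Mean field games (MFGs), introduced by \citet{HMC} and \citet{LL}, replace this coupling by a consistency equation for the average charging rate. A solution gives each vehicle a strategy that does not use the states of the other vehicles. The method is therefore useful only as far as the consistency equation can be solved.

The work closest to ours is \citet{BLW}. Their price is sticky in the sense of \citet{FK}; see \citet{WH} for an earlier MFG with such a price. It follows $dP_t=\alpha(\beta-Q_t-P_t)dt$, where $Q$ is the average charging rate. Their Theorem 3.6 gives an $O(N^{-1/2})$-Nash equilibrium if a shooting coefficient $B_1(T)$ is nonzero, which is their assumption $(A_1)$, and if the initial states and volatilities are uniformly bounded, which is $(A_2)$. Their Theorem 4.5 gives $O(N^{-1/2})$-optimal social strategies under $(A_2)$, a second nondegeneracy assumption $(A_3)$, and
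\[
(A_4):\qquad (c-2)\eta>\alpha^2 .
\]
Here $c$ and $\eta$ are the running weights of the control and the state. The source of difficulty is the sign of the coupling: demand lowers the future price. The game is not Lasry--Lions monotone, and the social cost need not be convex.

Other results on arbitrary horizons rest on different structures. \citet{AGM} prove existence and uniqueness for battery charging when the price is an increasing function of the current load. \citet{ANV} treat linear interactions with memory under definiteness conditions on the kernels. \citet{MZ} and \citet{GM} study further monotonicity conditions for games of controls. \citet{LMWZ} dispense with monotonicity by means of a nondegenerate common noise in the state, for couplings through the current mean state and control. The submodular theory of \citet{DFFN} gives a lattice of equilibria, which may have more than one element. As for rates, \citet{HYa,HYb} obtain errors of order $1/N$ per agent in linear-quadratic games and social problems, provided that certain Riccati equations are solvable. The order $1/N$ is thus known in the linear-quadratic setting once solvability is granted. Our main concern is solvability itself.

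We make three contributions.

First, we prove existence and uniqueness of the mean field equilibrium on every horizon, for Lipschitz price maps that satisfy a one-sided condition, Assumption (P) below. The effect of past demand may be arbitrarily strong, and no noise is required. Under a second moment bound and for large $N$, the resulting strategies are $O(1/N)$-Nash, and all open-loop approximate equilibria are close to them (Theorem \ref{thm:nash}). For the sticky price, $(A_1)$ turns out to be always true, and the Nash error is at most $C(1+T)/N$ for $N\ge4/c$, with $C$ independent of the horizon $T$ (Corollary \ref{cor:sticky}).

Second, for the sticky price we replace $(A_3)$ and $(A_4)$ by a necessary and sufficient condition. The social cost is bounded below for all initial data if and only if $T<T^*$, where $T^*$ is the first positive zero of an explicit function. In that case the loss of the decentralized strategies is of exact order $\bar\sigma^2/N$, where $\bar\sigma^2$ is the mean squared volatility (Theorem \ref{thm:social}).

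Third, with $\gamma$ denoting the terminal weight, we show that $T^*=\infty$ if and only if
\begin{equation}\label{eq:Theta}
\Theta:=\Big(\sqrt c+\frac{\sqrt\eta}{\alpha}\Big)^2-\frac{\big((\eta-\alpha\gamma)^+\big)^2}{\alpha^2\eta}\ \ge\ 2 .
\end{equation}
This holds whenever $c\ge2$, and for any $c>0$ once $\eta$ is large enough.

The main new tool is the a priori estimate of Lemma \ref{lem:key}. It bounds the difference of two adjoint processes from each side separately, using the positive and negative parts of the difference of the controls. The principle that a bound on the backward variable in terms of the forward path gives global solvability comes from the theory of decoupling fields \citep{MWZZ,HRT}, and we pass from the estimate to existence by the continuation method of \citet{HP}. The cooperative part uses completion of squares in the manner of \citet{Willems} and the classical conjugate point argument. It sharpens the passivity approach of \citet{WH} and \citet{BLW}.

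Section \ref{sec:model} sets up the model. Sections \ref{sec:nash} and \ref{sec:social} treat the non-cooperative and cooperative games. Section \ref{sec:num} evaluates the results in examples, and Section \ref{sec:con} concludes. Lemmas are proved in Appendix \ref{app:A} and propositions in Appendix \ref{app:B}.

\section{The Model and the Strategies}\label{sec:model}

Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfy the usual conditions, and let $(W^0,W^1,\dots,W^N)$ be a standard $\mathbb F$-Brownian motion on $[0,T]$. The public information $\mathbb F^0$ is the augmented filtration of $W^0$, or the trivial filtration if there is no common noise. Write $\E_t=\E[\,\cdot\,|\mathcal F_t]$. The admissible controls form the Hilbert space $\A$ of square integrable $\mathbb F$-progressive processes, with $\ip vw=\E\int_0^Tv_tw_t\,dt$. The $\mathbb F^0$-progressive ones form a closed subspace $\A^0$.

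The electricity held by agent $i$ and the average charging rate are
\[
dX^i_t=v^i_t\,dt+\sigma_i\,dW^i_t,\quad X^i_0=x^i_0\in\mathbb R,\qquad Q=\frac1N\sum_{i=1}^Nv^i .
\]
The price is $P=\Pi(Q)$ for a map $\Pi:\A\to\A$. For a profile $\bv=(v^1,\dots,v^N)\in\A^N$, agent $i$ pays
\[
J_i(\bv)=\E\Big[\int_0^T\Big(\frac\eta2(X^i_t-\kappa)^2+\frac c2(v^i_t)^2+P_tv^i_t\Big)dt+\frac\gamma2(X^i_T-\zeta)^2\Big],
\]
where $c,\eta>0$, $\gamma\ge0$ and $\kappa,\zeta\in\mathbb R$. We put
\[
J_{soc}=\frac1N\sum_iJ_i,\qquad \bar x_0=\frac1N\sum_ix^i_0,\qquad \bar\sigma^2=\frac1N\sum_i\sigma_i^2 .
\]

The \emph{sticky price model} is the model of \citet{BLW}. There $\mathbb F^0$ is trivial and, for $\alpha,\beta>0$ and $p_0\in\mathbb R$,
\begin{equation}\label{eq:sticky}
\Pi(q)=P^0-Kq,\qquad P^0_t=\beta+(p_0-\beta)e^{-\alpha t},\qquad (Kq)_t=\alpha\int_0^te^{-\alpha(t-s)}q_s\,ds .
\end{equation}
In the non-cooperative game we allow the following larger class.

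\medskip
\noindent\textbf{Assumption (P).} The map $\Pi$ sends $\A^0$ into $\A^0$. There are $\Lambda,L\ge0$ and $\ell\in[0,c)$ such that, for all $q,q'\in\A$,
\begin{align}
&\|\Pi(q)-\Pi(q')\|\le\Lambda\|q-q'\|,\label{eq:P1}\\
&\Pi_t(q')-\Pi_t(q)\le\ell\,(q_t-q'_t)+L\int_0^t(q_s-q'_s)^+ds\qquad dt\otimes d\mathbb P\text{-a.e. on }\{q_t>q'_t\}.\label{eq:P2}
\end{align}
The numbers $\Lambda$, $L$, $\ell$ and $\|\Pi(0)\|$ do not depend on $N$.
\medskip

The constants $\Lambda$ and $L$ may be arbitrarily large.

\begin{proposition}\label{prop:ex}
Assumption (P) holds for the following prices.
\begin{enumerate}
\item[(a)] The sticky price \eqref{eq:sticky}, with $\Lambda=1$, $L=\alpha$ and $\ell=0$.
\item[(b)] The solution of $dP_t=F_t(P_t,Q_t)\,dt+\Sigma_t\,dW^0_t$, $P_0=p_0$. Here $F$ is $\mathbb F^0$-progressive, uniformly Lipschitz in $(p,q)$ and nonincreasing in $q$; $F(0,0),\Sigma\in\A^0$; and $\Sigma=0$ if $\mathbb F^0$ is trivial.
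\item[(c)] $P_t=g_t\big(Q_t,\int_0^tG(t,s)\psi(Q_s)\,ds\big)$. Here $G\ge0$ is a bounded measurable kernel and $\psi$ is Lipschitz and nondecreasing. The function $g_t(q,y)$ is $\mathbb F^0$-progressive, uniformly Lipschitz and nonincreasing in $y$, with $g(0,0)\in\A^0$, and $g_t(q,y)+\ell q$ is nondecreasing in $q$ for some $\ell\in[0,c)$.
\end{enumerate}
\end{proposition}

Case (c) includes delayed price responses and congestion charges that increase with the current load. For asymptotic statements we use a weaker form of $(A_2)$.

\medskip
\noindent\textbf{Assumption (M).} There is $R$, independent of $N$, with $\frac1N\sum_i\big((x^i_0)^2+\sigma_i^2\big)\le R$.

\begin{definition}
For a nonempty set $S\subset\{1,\dots,N\}$, the gain of the coalition $S$ at $\bv$ is
\[
\mathcal G_S(\bv)=\sup\Big\{\frac1{|S|}\sum_{i\in S}\big(J_i(\bv)-J_i(\bw)\big):\ \bw\in\A^N,\ w^j=v^j\text{ for }j\notin S\Big\}.
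\]
The profile $\bv$ is an (open-loop) \emph{$\epsilon$-Nash equilibrium} if $\mathcal G_{\{i\}}(\bv)\le\epsilon$ for all $i$. It is \emph{$\epsilon$-socially optimal} if $J_{soc}(\bv)\le\inf_{\A^N}J_{soc}+\epsilon$.
\end{definition}

The last two notions are those of \citet{BLW}. In particular, deviations may use all the information in $\mathbb F$.

We now write the costs in operator form. Let $(Iq)_t=\int_0^tq_s\,ds$ and
\begin{align*}
(Hq)_t&=cq_t+\E_t\Big[\gamma(Iq)_T+\eta\int_t^T(Iq)_s\,ds\Big],\\
h^i_t&=\big(\gamma+\eta(T-t)\big)(x^i_0+\sigma_iW^i_t)-\gamma\zeta-\eta\kappa(T-t),\qquad h_t=\frac1N\sum_i\E h^i_t .
\end{align*}
By Fubini's theorem, $\ip{Hq}{q'}=c\ip q{q'}+\eta\ip{Iq}{Iq'}+\gamma\E[(Iq)_T(Iq')_T]$. Hence $H$ is symmetric and
\[
c\le H\le\bar c:=c+\gamma T+\eta T^2 .
\]
It maps $\A^0$ into itself because $W^0$ is an $\mathbb F$-Brownian motion. If the profiles $\bv$ and $\bw$ have prices $P$ and $P'$, and $\Delta^i=w^i-v^i$, then expanding the squares gives
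\begin{equation}\label{eq:expand}
J_i(\bw)-J_i(\bv)=\ip{Hv^i+h^i+P}{\Delta^i}+\tfrac12\ip{H\Delta^i}{\Delta^i}+\ip{P'-P}{w^i}.
\end{equation}

\section{Non-cooperative Game}\label{sec:nash}

We proceed in three steps.
\begin{enumerate}
\item Compute the response of the agents to a given public price, and write consistency as one equation in $\A^0$.
\item Prove a stability estimate for this equation on all of $\A$, and solve the equation by continuation.
\item Bound the gain from deviations, and use the stability estimate again to locate all approximate equilibria.
\end{enumerate}

Let $k$ solve $k'=k^2-\eta/c$ with $k(T)=\gamma/c$. It stays between $\gamma/c$ and $\sqrt{\eta/c}$, so $0\le k\le\bar k:=\max\{\gamma/c,\sqrt{\eta/c}\}$, and $k>0$ on $[0,T)$. For $q\in\A^0$, define the decentralized strategy
\begin{equation}\label{eq:feedback}
v^i[q]_t=q_t-k(t)\big(X^i_t-\bar x_0-(Iq)_t\big).
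\end{equation}

\begin{lemma}\label{lem:resp}
For every $q\in\A^0$ and every $i$,
\begin{equation}\label{eq:resp}
Hv^i[q]+h^i=Hq+h,\qquad \|v^i[q]-q\|^2\le\bar k\big((x^i_0-\bar x_0)^2+T\sigma_i^2\big).
\end{equation}
The process $\phi=\frac1N\sum_iv^i[q]-q$ does not depend on $q$, is independent of $W^0$, and satisfies
\begin{equation}\label{eq:phi}
\|\phi\|^2\le\bar kT\bar\sigma^2/N .
\end{equation}
It has the law of $\bar\sigma N^{-1/2}\phi^1$, where $\phi^1$ is a nonzero centered Gaussian process whose law depends only on $c,\eta,\gamma,T$.
\end{lemma}

An agent who takes a price $\bar P\in\A^0$ as given has a unique best response, characterized by $Hv^i+h^i+\bar P=0$. By Lemma \ref{lem:resp} this response is $v^i[q]$ with $q=-H^{-1}(h+\bar P)$, and the conditional mean of the average response given $\mathbb F^0$ is $q$. A \emph{mean field equilibrium} is therefore a solution of
\begin{equation}\label{eq:cons}
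H\bar Q+h+\Pi(\bar Q)=0,\qquad\bar Q\in\A^0 .
\end{equation}

\begin{theorem}\label{thm:nash}
Let Assumption (P) hold, and let $T>0$ be arbitrary.
\begin{enumerate}
\item[(i)] Equation \eqref{eq:cons} has exactly one solution $\bar Q$.
\item[(ii)] Put $\hat v^i=v^i[\bar Q]$. For a coalition $S$, let $\theta=|S|/N$ and $\hat v^S=\frac1{|S|}\sum_{i\in S}\hat v^i$. If $2\theta\Lambda<c$, then
\begin{equation}\label{eq:gain}
\mathcal G_S(\hat\bv)\le\frac{\Lambda^2}{c-2\theta\Lambda}\Big(\frac{\bar kT\bar\sigma^2}{N}+\theta^2\|\hat v^S\|^2\Big).
\end{equation}
\item[(iii)] If Assumption (M) also holds, there are constants $C$ and $N_0$ such that the following holds for all $N\ge N_0$. The profile $\hat\bv$ is a $(C/N)$-Nash equilibrium, and for every $\epsilon\ge0$, every $\epsilon$-Nash equilibrium $\bv$ satisfies
\begin{equation}\label{eq:converse}
\max_i\|v^i-\hat v^i\|\le C\big(\sqrt\epsilon+N^{-1/2}\big).
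\end{equation}
\end{enumerate}
\end{theorem}

The proof rests on the following estimate. It does not follow from an energy inequality, since $H+\Pi$ need not be a monotone operator (see Section \ref{sec:num}).

\begin{lemma}\label{lem:key}
Let Assumption (P) hold. Put $c_0=c-\ell$, $M=\max\{L,\gamma\}+\eta T$ and $C_*=c_0^{-1}e^{2MT/c_0}$. Then, for all $\lambda\in[0,1]$ and $q,q'\in\A$,
\[
\|q-q'\|\le C_*\big\|(H+\lambda\Pi)(q)-(H+\lambda\Pi)(q')\big\| .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:nash}]
(i) The operator $H$ is a bijection of $\A^0$, being bounded, symmetric and coercive. Suppose that $H+\lambda\Pi$ is a bijection of $\A^0$ for some $\lambda\in[0,1)$. Its inverse is $C_*$-Lipschitz by Lemma \ref{lem:key}. If $s>0$ and $sC_*\Lambda<1$, then for each $f\in\A^0$ the map
\[
q\mapsto(H+\lambda\Pi)^{-1}\big(f-s\Pi(q)\big)
\]
is a contraction of $\A^0$. Thus $H+(\lambda+s)\Pi$ is a bijection too. The step $s$ does not depend on $\lambda$, so we reach $\lambda=1$ in finitely many steps. Lemma \ref{lem:key} with $q'=0$ also gives
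\begin{equation}\label{eq:Qbound}
\|\bar Q\|\le C_*\|h+\Pi(0)\| .
\end{equation}

(ii) Let $\bar P=\Pi(\bar Q)$, $\hat Q=\bar Q+\phi$ and $\hat P=\Pi(\hat Q)$. By \eqref{eq:resp}, \eqref{eq:cons} and \eqref{eq:P1},
\begin{equation}\label{eq:foc}
H\hat v^i+h^i+\bar P=0,\qquad\|\hat P-\bar P\|\le\Lambda\|\phi\| .
\end{equation}
Let the agents in $S$ switch to $w^i=\hat v^i+\Delta^i$, and let $\Delta$ be the average of $\Delta^i$ over $S$. The new price is $P'=\Pi(\hat Q+\theta\Delta)$, so $\|P'-\hat P\|\le\theta\Lambda\|\Delta\|$. Averaging \eqref{eq:expand} over $S$ and using Jensen's inequality, we get
\begin{align*}
\frac1{|S|}\sum_{i\in S}\big(J_i(\bw)-J_i(\hat\bv)\big)
&\ge\ip{\hat P-\bar P}\Delta+\frac c2\|\Delta\|^2+\ip{P'-\hat P}{\hat v^S+\Delta}\\
&\ge\Big(\frac c2-\theta\Lambda\Big)\|\Delta\|^2-\Lambda\big(\|\phi\|+\theta\|\hat v^S\|\big)\|\Delta\|\\
&\ge-\frac{\Lambda^2\big(\|\phi\|+\theta\|\hat v^S\|\big)^2}{2(c-2\theta\Lambda)} .
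\end{align*}
Now \eqref{eq:gain} follows from \eqref{eq:phi}.

(iii) Below, $C$ may change from line to line but does not depend on $N$, $\epsilon$ or $\bv$. Under (M) we have $\bar x_0^2\le R$, $\bar\sigma^2\le R$ and $(x^i_0-\bar x_0)^2+\sigma_i^2\le RN$. By \eqref{eq:resp} and \eqref{eq:Qbound},
\begin{equation}\label{eq:vbound}
\|\hat v^i\|^2\le2\|\bar Q\|^2+2\bar k(1+T)RN\le CN .
\end{equation}
Thus \eqref{eq:gain} with $\theta=1/N$ gives $\mathcal G_{\{i\}}(\hat\bv)\le C/N$ for $N\ge4\Lambda/c$.

Let $\bv$ be an $\epsilon$-Nash equilibrium with average $Q$ and price $P$. Put
\[
r^i=Hv^i+h^i+P,\qquad\rho=\max_i\|r^i\|,\qquad d=\max_i\|v^i-\hat v^i\| .
\]
If $r^i\ne0$, let agent $i$ deviate by $-sr^i/\|r^i\|$, where $s\ge0$. Then \eqref{eq:expand} yields
\[
-\epsilon\le-s\Big(\|r^i\|-\frac\Lambda N\|v^i\|\Big)+\frac{\bar c+2\Lambda}2s^2 .
\]
Optimizing over $s$ and using \eqref{eq:vbound}, we find
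\begin{equation}\label{eq:rho}
\rho\le\sqrt{2(\bar c+2\Lambda)\epsilon}+\frac\Lambda N\max_i\|v^i\|\le C\Big(\sqrt\epsilon+N^{-1/2}+\frac dN\Big).
\end{equation}
By \eqref{eq:foc}, $H(v^i-\hat v^i)=r^i-(P-\bar P)$. The average of these identities is
\[
(H+\Pi)(Q)-(H+\Pi)(\hat Q)=\frac1N\sum_ir^i-(\hat P-\bar P),
\]
so Lemma \ref{lem:key} gives $\|Q-\hat Q\|\le C_*(\rho+\Lambda\|\phi\|)$. Since $H\ge c$, the individual identities then give
\[
cd\le\rho+\Lambda\big(\|Q-\hat Q\|+\|\phi\|\big)\le C\big(\rho+N^{-1/2}\big).
\]
We insert \eqref{eq:rho}. For large $N$ the term $d/N$ is absorbed by the left side, which proves \eqref{eq:converse}.
\end{proof}

If the data are uniformly bounded as in $(A_2)$, then $\|\hat v^S\|\le C$. In that case \eqref{eq:gain} gives the order $1/N$ for all coalitions of at most $\sqrt N$ agents, once $N$ is large.

We next specialize to the sticky price model. Here \eqref{eq:cons} says that $\bar x=\bar x_0+I\bar Q$ and $Y=-c\bar Q-\bar P$ satisfy
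\begin{equation}\label{eq:ode}
Y'=-\eta(\bar x-\kappa),\qquad Y(T)=\gamma(\bar x(T)-\zeta).
\end{equation}
With $a=ck/2$ and $B=Y-2a\bar x$, this is the system (3.9)--(3.10) of \citet{BLW}, and $\hat\bv$ is their strategy profile. Their $(B_1,\bar x_1,\bar P_1)$ solves the homogeneous differential equations for $(B,\bar x,\bar P)$ with initial value $(1,0,0)$.

\begin{proposition}\label{prop:uniform}
In the sticky price model, $B_1(T)\ge1$ for all parameter values and all $T>0$. Moreover, there are $C,\omega>0$, depending only on $\alpha,c,\eta,\gamma$, such that
\[
|\bar Q(t)|\le C\big(|\bar x_0-\kappa|+|p_0-\beta|+|\gamma(\zeta-\kappa)-\beta|\big)\big(e^{-\omega t}+e^{-\omega(T-t)}\big),\qquad0\le t\le T .
\]
\end{proposition}

\begin{corollary}\label{cor:sticky}
In the sticky price model, assumption $(A_1)$ of \citet{BLW} always holds. Under Assumption (M) there is $C$, independent of $N$ and $T$, such that $\hat\bv$ is a $\big(C(1+T)/N\big)$-Nash equilibrium for all $T>0$ and all $N\ge4/c$.
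\end{corollary}

\begin{proof}
By Proposition \ref{prop:uniform}, $B_1(T)\neq0$ and $\|\bar Q\|$ is bounded uniformly in $T$. Insert the first inequality of \eqref{eq:vbound} into \eqref{eq:gain}, with $\Lambda=1$ and $\theta=1/N$.
\end{proof}

\begin{remark}
Condition \eqref{eq:P2} cannot be omitted, whatever $c,\eta,\gamma,T$ are. Let $q=H^{-1}\mathbf 1_{(T/2,T]}$, $x=Iq$ and $Z=cq-Hq$. Then
\[
cx'=Z+\mathbf 1_{(T/2,T]},\qquad Z'=\eta x,\qquad x(0)=0,\qquad Z(T)=-\gamma x(T).
\]
If $Z(0)\ge0$, then $x(T)>0$ and $Z(T)>0$, which is impossible. So $Z(0)<0$, and $q_t=c^{-1}Z(0)\cosh(t\sqrt{\eta/c})<0$ on $[0,T/2]$. Put $\lambda=-1/x(T/2)>0$ and
\[
\Pi_t(Q)=\lambda\mathbf 1_{\{t>T/2\}}\int_0^{T/2}Q_s\,ds .
\]
This linear price is causal and satisfies \eqref{eq:P1}, but $(H+\Pi)q=0$. Hence \eqref{eq:cons} has either no solution or infinitely many.
\end{remark}

\section{The Cooperative Game}\label{sec:social}

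This section concerns the sticky price model. The steps are as follows.
\begin{enumerate}
\item Reduce convexity of $J_{soc}$ to an inequality between two deterministic quadratic forms.
\item Find the best constant in this inequality over all horizons, and the horizon at which convexity is lost.
\item Estimate the loss of the decentralized strategies from both sides.
\end{enumerate}

Let $K^*$ be the adjoint of $K$ in $\A$, and put $\tilde K=K+K^*$. For a nonzero $q\in L^2(0,T)$, the function $u=Kq$ satisfies $q=u+u'/\alpha$. Hence
\[
0<\ip{Kq}q=\int_0^Tu^2\,dt+\frac{u(T)^2}{2\alpha}\le\|q\|^2 .
\]
Define
\[
E_T(q)=\ip{(H-\tilde K)q}q,\qquad\Theta_T=\inf_{q\in L^2(0,T)\setminus\{0\}}\frac{\ip{Hq}q}{\ip{Kq}q}\ \ge c .
\]
Thus $E_T\ge0$ if and only if $\Theta_T\ge2$. Applying the deterministic inequalities path by path gives
\begin{equation}\label{eq:order}
0\le\tilde K\le2\quad\text{and}\quad H\ge\frac{\Theta_T}2\tilde K\qquad\text{on }\A .
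\end{equation}

The cooperative consistency equation is
\begin{equation}\label{eq:scons}
(H-\tilde K)\bar q+h+P^0=0,\qquad\bar q\in L^2(0,T).
\end{equation}
It is the four-dimensional system in Section 4 of \citet{BLW}, whose variables are $\bar p=P^0-K\bar q$, $\bar x=\bar x_0+I\bar q$, $l=-K^*\bar q/\alpha$ and $b=H\bar q+h-c\bar q-ck\bar x$. Their $(A_3)$ says that the homogeneous system has only the zero solution, that is, that $H-\tilde K$ is injective on $L^2(0,T)$. Their cooperative strategies are $\check v^i=v^i[\bar q]$.

To describe the critical horizon, set
\begin{gather*}
\mu=\eta+(c-2)\alpha^2,\qquad\nu=\eta\alpha^2,\qquad\rho_\pm=\big(\mu\pm2\sqrt{c\nu}\big)/c,\\
b_{11}=\alpha(\eta+\alpha\gamma),\qquad b_{12}=\alpha\gamma,\qquad b_{22}=(c-1)\alpha+\gamma,\\
w(t)=\frac2{\rho_+-\rho_-}\Big(\frac{\cosh(t\sqrt{\rho_+})-1}{\rho_+}-\frac{\cosh(t\sqrt{\rho_-})-1}{\rho_-}\Big).
\end{gather*}
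Here $(\cosh(t\sqrt\rho)-1)/\rho$ is read as an entire function of $\rho$. Let
\begin{equation}\label{eq:D}
D=c^2+\frac{cb_{22}}2w'''+c\Big(b_{12}+\frac\mu2\Big)w''+\Big(cb_{11}-\frac{\mu b_{22}}2\Big)w'+\Big((2c-1)\nu+\alpha^3\gamma-\frac{\mu^2}2\Big)w .
\end{equation}
Then $D(0)=c^2$. Let $T^*$ be the first positive zero of $D$, with $T^*=\infty$ if there is none.

\begin{theorem}\label{thm:social}
Consider the sticky price model with any $N\ge1$ and any data $x_0^i,\sigma_i$.
\begin{enumerate}
\item[(i)] If $T<T^*$, then $\Theta_T>2$ and \eqref{eq:scons} has a unique solution $\bar q$. The strategies $\check v^i=v^i[\bar q]$ satisfy
\begin{equation}\label{eq:sgap}
\Gamma_T\,\frac{\bar\sigma^2}N\le J_{soc}(\check\bv)-\inf_{\A^N}J_{soc}\le\frac{2\bar kT}{\Theta_T-2}\,\frac{\bar\sigma^2}N,
\end{equation}
where $\Gamma_T>0$ depends only on $\alpha,c,\eta,\gamma,T$.
\item[(ii)] If $T>T^*$, then $\inf J_{soc}=-\infty$. If $T=T^*$, the same holds for all $(\bar x_0,p_0)$ outside one line in $\mathbb R^2$.
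\item[(iii)] We have $T^*=\infty$ if and only if $\Theta\ge2$, where $\Theta$ is defined in \eqref{eq:Theta}. If $\Theta>2$, then \eqref{eq:sgap} holds for every $T$ with $\Theta$ in place of $\Theta_T$.
\end{enumerate}
\end{theorem}

We use two lemmas. The first identifies the best constant that is valid on all horizons, and the second locates the loss of convexity.

\begin{lemma}\label{lem:Theta}
The function $T\mapsto\Theta_T$ is nonincreasing, and $\inf_{T>0}\Theta_T=\Theta$.
\end{lemma}

\begin{lemma}\label{lem:conj}
The operator $H-\tilde K$ is injective on $L^2(0,T)$ if and only if $D(T)\ne0$. Moreover, $\Theta_T>2$ for $T<T^*$, $\Theta_T=2$ for $T=T^*$, and $\Theta_T<2$ for $T>T^*$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:social}]
(i) By Lemma \ref{lem:conj} and \eqref{eq:order}, $H-\tilde K\ge(1-2/\Theta_T)c>0$. So \eqref{eq:scons} has a unique solution. Let $v^i=\check v^i+\Delta^i$ and $\Delta=\frac1N\sum_i\Delta^i$. The average of the $\check v^i$ is $\bar q+\phi$, and the price changes by $-K\Delta$. We average \eqref{eq:expand} over $i$. By \eqref{eq:resp} and \eqref{eq:scons}, the terms linear in the $\Delta^i$ add up to
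\[
\ip{H\bar q+h+P^0-\tilde K(\bar q+\phi)}\Delta=-\ip{\tilde K\phi}\Delta .
\]
Therefore
\begin{equation}\label{eq:sexp}
J_{soc}(\bv)-J_{soc}(\check\bv)=\frac1{2N}\sum_i\ip{H\Delta^i}{\Delta^i}-\frac12\ip{\tilde K\Delta}\Delta-\ip{\tilde K\phi}\Delta .
\end{equation}
Put $s=\ip{\tilde K\Delta}\Delta^{1/2}$. By convexity, \eqref{eq:order} and the Cauchy--Schwarz inequality for $\tilde K$, the right side is at least
\[
\frac{\Theta_T-2}4s^2-s\,\ip{\tilde K\phi}\phi^{1/2}\ge-\frac{\ip{\tilde K\phi}\phi}{\Theta_T-2}\ge-\frac{2\|\phi\|^2}{\Theta_T-2}.
\]
With \eqref{eq:phi}, this gives the upper bound.

For the lower bound we may assume $\bar\sigma>0$. Take $\Delta^i=\lambda\phi$ for all $i$. Then \eqref{eq:sexp} is at most $\frac12\bar c\lambda^2\|\phi\|^2-2\lambda\ip{K\phi}\phi$. By Lemma \ref{lem:resp}, the minimum of this expression over $\lambda$ is $-\Gamma_T\bar\sigma^2/N$, where
\[
\Gamma_T=\frac{2\ip{K\phi^1}{\phi^1}^2}{\bar c\,\|\phi^1\|^2}>0 .
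\]

(ii) For deterministic $q$ and $\lambda\in\mathbb R$, \eqref{eq:expand} gives
\[
J_{soc}(\lambda q,\dots,\lambda q)=J_{soc}(0)+\lambda\ip{h+P^0}q+\frac{\lambda^2}2E_T(q).
\]
If $T>T^*$, some $q$ has $E_T(q)<0$, and the infimum is $-\infty$.

If $T=T^*$, take $q\ne0$ with $(H-\tilde K)q=0$. The infimum is $-\infty$ unless $\ip{h+P^0}q=0$. This quantity is affine in $(\bar x_0,p_0)$, with gradient
\[
(g_1,g_2)=\Big(\int_0^T\big(\gamma+\eta(T-t)\big)q_t\,dt,\ \int_0^Te^{-\alpha t}q_t\,dt\Big).
\]
It remains to show that the gradient is nonzero. The functions $(x,u,Y,y)=(Iq,Kq,Hq-cq,K^*q)$ satisfy $cq=u+y-Y$ and
\[
x'=q,\qquad u'=\alpha(q-u),\qquad Y'=-\eta x,\qquad y'=\alpha(y-q).
\]
This is a homogeneous linear system with initial value $(0,0,g_1,\alpha g_2)$. Since $q\ne0$, we have $(g_1,g_2)\ne0$.

(iii) By Lemma \ref{lem:conj}, $T^*=\infty$ if and only if $\Theta_T\ge2$ for all $T$. Both assertions now follow from Lemma \ref{lem:Theta}.
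\end{proof}

\begin{remark}
We have $\Theta\ge c+2\sqrt{c\eta}/\alpha>c$. So $(A_4)$ implies $\Theta>2$, and it then implies $(A_3)$ by Lemma \ref{lem:conj}.
\end{remark}

\begin{remark}
The constant $\Theta_T$ also explains why Theorem \ref{thm:nash}(ii) restricts $\theta$. Suppose that all members of a coalition add $\lambda q$ to their controls. By \eqref{eq:expand}, the coefficient of $\lambda^2$ in their average cost is $\frac12\ip{Hq}q-\theta\ip{Kq}q$. Hence $\mathcal G_S=\infty$ at every profile when $\theta>\Theta_T/2$. In particular, if $N<2/\Theta_T$, there is no $\epsilon$-Nash equilibrium for any finite $\epsilon$.
\end{remark}

\section{Numerical Examples}\label{sec:num}

The numbers below are evaluations of the preceding formulas for the sticky price model. The proofs do not use them.

\citet{BLW} take $(\alpha,c,\eta,\gamma,T)=(1,4,1,2,2)$, $N=1000$ and $\sigma_i\le1.5$. Then $\Theta=9$ and $\bar k=1/2$, so Theorem \ref{thm:social} bounds the social loss by $6.5\times10^{-4}$. We also find $D(2)/c^2\approx14.26$. Up to rounding, this agrees with the determinant $14.25$ of the two vectors that they compute to check $(A_3)$.

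Next let $(\alpha,c,\gamma)=(1,1,0)$, so that $(A_4)$ fails for every $\eta$. Here $\Theta=1+2\sqrt\eta$. The cooperative problem is therefore solvable on all horizons exactly when $\eta\ge1/4$. For $\eta=1/16$, formula \eqref{eq:D} gives $T^*\approx1.74$.

Finally let $(\alpha,c,\eta,\gamma)=(1,1/4,1/16,0)$. Then $\Theta=1/2$. For large $T$ we have $\Theta_T<1$, so $\ip{(H-K)q}q<0$ for some $q$. The operator in \eqref{eq:cons} is then not monotone, and the social cost is unbounded below. The mean field equilibrium is nevertheless unique, and Corollary \ref{cor:sticky} applies for all $T$ and all $N\ge16$.

\section{Conclusion}\label{sec:con}

For prices that satisfy Assumption (P), the charging game has exactly one mean field equilibrium on every horizon. Under Assumption (M), this equilibrium describes all open-loop approximate equilibria of large fleets. For the sticky price, the cooperative problem has a sharp threshold $T^*$, which is infinite exactly when $\Theta\ge2$. Our proofs use that the vehicles share the weights $c,\eta,\gamma$ and that their rates are unconstrained. Fleets with different weights or with rate limits are not covered, and neither is the exceptional line of initial data at $T=T^*$.

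\appendix
\section{Proofs of Auxiliary Lemmas}\label{app:A}

\begin{proof}[Proof of Lemma \ref{lem:resp}]
Under \eqref{eq:feedback}, the process $\xi^i=X^i-\bar x_0-Iq$ solves
\[
d\xi^i=-k\xi^i\,dt+\sigma_i\,dW^i,\qquad\xi^i_0=x^i_0-\bar x_0,
\]
and $v^i[q]=q-k\xi^i$. The equation for $k$ gives $d(ck\xi^i)=-\eta\xi^i\,dt+ck\sigma_i\,dW^i$. Since $ck(T)=\gamma$,
\[
\big(Hv^i[q]+h^i-Hq-h\big)_t=-ck(t)\xi^i_t+\E_t\Big[\gamma\xi^i_T+\eta\int_t^T\xi^i_s\,ds\Big]=0 .
\]
The function $V(t)=\E(\xi^i_t)^2$ satisfies $V'=\sigma_i^2-2kV$. Hence $(kV)'=\sigma_i^2k-k^2V-\eta V/c$, and
\[
\|k\xi^i\|^2=\int_0^Tk^2V\,dt\le k(0)V(0)+\sigma_i^2\int_0^Tk\,dt .
\]
This proves \eqref{eq:resp}. The average $\bar\xi$ of the $\xi^i$ starts at zero and solves the same equation, driven by $\frac1N\sum_i\sigma_iW^i$. This noise is $\bar\sigma N^{-1/2}$ times a standard Brownian motion independent of $W^0$. The claims about $\phi=-k\bar\xi$ follow from the same computation and linearity.
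\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Put $\delta=q-q'$ and $f=H\delta+\lambda(\Pi(q)-\Pi(q'))$. Define
\[
A_t=\int_0^t\delta_s^+\,ds,\qquad B_t=\int_0^t\delta_s^-\,ds,\qquad F_t=\E_t\int_t^T|f_s|\,ds,
\]
\[
Y_t=\E_t\Big[\gamma(A_T-B_T)+\eta\int_t^T(A_s-B_s)\,ds\Big].
\]
We take c\`adl\`ag versions. Then $H\delta=c\delta+Y$ and $Y_t=\mathcal M_t-\eta\int_0^t(A_s-B_s)\,ds$, where $\mathcal M$ is a square integrable martingale. The right side of \eqref{eq:P2} is nonnegative on $\{\delta>0\}$, so \eqref{eq:P2} also holds for $\lambda\Pi$. Therefore
\begin{equation}\label{eq:oneside}
c_0\delta_t\le|f_t|-Y_t+LA_t\qquad\text{a.e. on }\{\delta_t>0\}.
\end{equation}

\emph{Step 1: a barrier for $Y$.} Let $M_t=\max\{L,\gamma\}+\eta(T-t)$ and $U_t=Y_t-M_tA_t$. Then
\[
U_t=\mathcal M_t+\int_0^t\big(\eta B_s-M_s\delta_s^+\big)ds,\qquad U_T=(\gamma-M_T)A_T-\gamma B_T\le0 .
\]
On $\{U_s>0\}$ we have $Y_s>LA_s$, so \eqref{eq:oneside} gives $c_0\delta_s^+\le|f_s|$ a.e. on this set. Fix $t$ and consider the stopping time $\tau=\inf\{s\ge t:U_s\le0\}\le T$. We have $U>0$ on $[t,\tau)$, and $U_\tau\le0$ by right continuity. Optional stopping yields
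\[
U_t=\E_t\Big[U_\tau+\int_t^\tau\big(M_s\delta_s^+-\eta B_s\big)ds\Big]\le\frac M{c_0}F_t .
\]
Exchanging $q$ and $q'$ exchanges $A$ and $B$ and reverses the signs of $\delta$, $f$ and $Y$. Hence
\begin{equation}\label{eq:barrier}
-MB_t-\frac M{c_0}F_t\le Y_t\le MA_t+\frac M{c_0}F_t .
\end{equation}

\emph{Step 2: a forward inequality.} Insert the lower bound of \eqref{eq:barrier} into \eqref{eq:oneside}, and argue symmetrically on $\{\delta<0\}$. Since $L\le M$, we obtain, a.e.,
\[
|\delta_t|\le g_t+\frac M{c_0}\int_0^t|\delta_s|\,ds,\qquad g=\frac1{c_0}\Big(|f|+\frac M{c_0}F\Big).
\]
Gr\"onwall's lemma gives $|\delta_t|\le g_t+\frac M{c_0}\int_0^te^{M(t-s)/c_0}g_s\,ds$. By Young's convolution inequality, $\|\delta\|\le e^{MT/c_0}\|g\|$. Finally, $\|F\|\le T\|f\|$ by Jensen's inequality, so
\[
\|g\|\le c_0^{-1}(1+MT/c_0)\|f\|\le c_0^{-1}e^{MT/c_0}\|f\| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Theta}]
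Let $T'>T$. Shifting $q\in L^2(0,T)$ to $[T'-T,T']$ and extending it by zero preserves both $\ip{Hq}q$ and $\ip{Kq}q$. So $\Theta_{T'}\le\Theta_T$.

Both $\inf_T\Theta_T$ and $\Theta$ are positive and homogeneous of degree one in $(c,\eta,\gamma)$. It therefore suffices to prove that $E_T\ge0$ for all $T$ if and only if $\Theta\ge2$.

The relation $q=z''+\alpha z'$ is a bijection between $L^2(0,T)$ and the space of $z\in W^{2,2}(0,T)$ with $z(0)=z'(0)=0$. Under it, $Iq=z'+\alpha z$ and $Kq=\alpha z'$. Integrating the cross terms gives
\begin{equation}\label{eq:Ez}
E_T(q)=\int_0^T\big(c(z'')^2+\mu(z')^2+\nu z^2\big)dt+\big(b_{11}z^2+2b_{12}zz'+b_{22}(z')^2\big)(T).
\end{equation}
Put $\varrho=\alpha\sqrt c+\sqrt\eta$ and $d=(\eta-\alpha\gamma)/\sqrt\eta$. Then
\[
\mu+2\sqrt{c\nu}=\varrho^2-2\alpha^2,\qquad\alpha^2(\Theta-2)=\varrho^2-2\alpha^2-(d^+)^2 .
\]

\emph{Case 1: $\varrho^2<2\alpha^2$.} Here $\Theta<2$. For $z\in C_c^\infty(0,T)$, formula \eqref{eq:Ez} becomes
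\[
E_T=\int_0^T\big(\sqrt c\,z''+\sqrt\nu\,z\big)^2dt-(2\alpha^2-\varrho^2)\int_0^T(z')^2dt .
\]
Take $z(t)=\chi(t/T)\cos\big((\nu/c)^{1/4}t\big)$ with a fixed nonzero $\chi\in C_c^\infty(0,1)$. As $T\to\infty$, the first integral is $O(1/T)$ and the second tends to infinity. So $E_T$ takes negative values for large $T$.

\emph{Case 2: $\varrho^2\ge2\alpha^2$.} Let $m=\sqrt{\varrho^2-2\alpha^2}$. Then $\Theta\ge2$ if and only if $m\ge d$. Completing the square in \eqref{eq:Ez} gives
\begin{equation}\label{eq:square}
E_T=\int_0^T\big(\sqrt c\,z''-mz'+\sqrt\nu\,z\big)^2dt+\mathbf z^\top\mathbf S\mathbf z,
\end{equation}
where
\[
\mathbf z=\begin{pmatrix}z(T)\\z'(T)\end{pmatrix},\qquad
\mathbf S=\begin{pmatrix}b_{11}+m\sqrt\nu&b_{12}-\sqrt{c\nu}\\b_{12}-\sqrt{c\nu}&b_{22}+m\sqrt c\end{pmatrix}.
\]
The upper left entry of $\mathbf S$ is positive. In the determinant the terms in $\gamma^2$ cancel. Using $2\alpha^2=(\varrho-m)(\varrho+m)$ and $\alpha(\gamma+\sqrt{c\eta})=\sqrt\eta(\varrho-d)$, we get
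\[
\det\mathbf S=\frac{\alpha(\varrho+m)}2\Big((\gamma+\sqrt{c\eta})(\varrho+m)-2\alpha\sqrt\eta\Big)=\frac{\sqrt\eta}2(\varrho+m)^2(m-d).
\]
If $m\ge d$, then $\mathbf S$ is positive semidefinite, and $E_T\ge0$ for all $T$.

If $m<d$, choose $\mathbf z$ with $\mathbf z^\top\mathbf S\mathbf z<0$. Let $y$ solve $\sqrt c\,y''-my'+\sqrt\nu\,y=0$ with $(y(0),y'(0))^\top=\mathbf z$. The function $\sqrt c\,(y')^2+\sqrt\nu\,y^2$ is nondecreasing, so $y$ and $y'$ are bounded on $(-\infty,0]$. Take $z(t)=\chi(t/T)y(t-T)$, where $\chi$ is smooth, vanishes near $0$ and equals one near $1$. The integral in \eqref{eq:square} is $O(1/T)$, and the boundary term is a fixed negative number. So $E_T$ takes negative values for large $T$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conj}]
By \eqref{eq:Ez}, $(H-\tilde K)q=0$ if and only if the corresponding $z$ solves the Euler--Lagrange equation
\begin{equation}\label{eq:EL}
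cz''''-\mu z''+\nu z=0,\qquad z(0)=z'(0)=0,
\end{equation}
with the natural boundary conditions
\begin{equation}\label{eq:BC}
\big(b_{12}z+b_{22}z'+cz''\big)(T)=0,\qquad\big(cz'''-(\mu+b_{12})z'-b_{11}z\big)(T)=0 .
\end{equation}
Let $z_1,z_2$ solve \eqref{eq:EL} with $(z'',z''')(0)$ equal to $(1,0)$ and $(0,1)$. Put $m_{ij}=z_1^{(i)}z_2^{(j)}-z_1^{(j)}z_2^{(i)}$. In this basis, the determinant of \eqref{eq:BC} is the value at $T$ of
\begin{equation}\label{eq:det}
c^2m_{23}+cb_{22}m_{13}+c(\mu+b_{12})m_{12}+cb_{12}m_{03}+cb_{11}m_{02}+\big(b_{11}b_{22}-b_{12}^2-\mu b_{12}\big)m_{01}.
\end{equation}
Write $\hat\mu=\mu/c$ and $\hat\nu=\nu/c$. Equation \eqref{eq:EL} gives
\begin{gather*}
m_{01}'=m_{02},\qquad m_{02}'=m_{12}+m_{03},\qquad m_{12}'=m_{13},\qquad m_{03}'=m_{13}+\hat\mu m_{02},\\
m_{13}'=m_{23}+\hat\mu m_{12}+\hat\nu m_{01},\qquad m_{23}'=\hat\nu m_{02}.
\end{gather*}
At time zero, $m_{23}=1$ and the other minors vanish. The function $w$ satisfies $w''''-2\hat\mu w''+(\hat\mu^2-4\hat\nu)w=2$ with $w=w'=w''=w'''=0$ at zero. Hence the solution of this system is
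\begin{gather*}
m_{01}=w,\qquad m_{02}=w',\qquad m_{12}=\tfrac12(w''-\hat\mu w),\qquad m_{03}=\tfrac12(w''+\hat\mu w),\\
m_{13}=\tfrac12(w'''-\hat\mu w'),\qquad m_{23}=1+\hat\nu w .
\end{gather*}
Since $b_{11}b_{22}-b_{12}^2-\mu b_{12}=(c-1)\nu+\alpha^3\gamma$, expression \eqref{eq:det} equals $D$. This proves the first assertion.

The number $2/\Theta_T$ is the largest eigenvalue of the compact operator $H^{-1/2}\tilde KH^{-1/2}$ on $L^2(0,T)$. After rescaling to $L^2(0,1)$, the operators $H-c$ and $\tilde K$ have the kernels $T\big(\gamma+\eta T(1-\max\{s,t\})\big)$ and $\alpha Te^{-\alpha T|t-s|}$. Thus $\Theta_T$ is continuous in $T$ and tends to infinity as $T\to0$.

If $\Theta_T=2$, then $H-\tilde K$ has a nontrivial kernel, so $D(T)=0$. Conversely, $D(T)=0$ implies $\Theta_T\le2$. By continuity, $\Theta_T>2$ for $T<T^*$, and $\Theta_{T^*}=2$ if $T^*$ is finite.

Let $T>T^*$ and suppose that $\Theta_T\ge2$. Take a nonzero element of the kernel at horizon $T^*$, shift it to $[T-T^*,T]$, and extend it by zero. The result $q$ has $E_T(q)=0$. Since $E_T\ge0$, it follows that $(H-\tilde K)q=0$. The corresponding $z$ solves \eqref{eq:EL} and vanishes on an interval, so $z=0$. This contradicts $q\ne0$. Hence $\Theta_T<2$.
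\end{proof}

\section{Proofs of Auxiliary Propositions}\label{app:B}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
In each case $\Pi$ maps $\A$ and $\A^0$ into themselves. In (b) this is the standard existence theorem for Lipschitz stochastic differential equations. Let $\delta=q-q'$.

(a) Young's inequality gives $\|K\|\le1$, and $\Pi_t(q')-\Pi_t(q)=(K\delta)_t\le\alpha\int_0^t\delta_s^+ds$.

(b) Let $L_F$ be a Lipschitz constant of $F$. The noise cancels in $u=\Pi(q')-\Pi(q)$. Taking difference quotients in each variable gives $u'=a_tu+b_t\delta$ and $u_0=0$, with $|a_t|\le L_F$ and $0\le b_t\le L_F$. Hence
\[
u_t=\int_0^te^{\int_s^ta_rdr}\,b_s\delta_s\,ds .
\]
The kernel takes values in $[0,L]$ for $L=L_Fe^{L_FT}$. So (P) holds with $\ell=0$ and $\Lambda=LT$.

(c) Condition \eqref{eq:P1} follows from the Lipschitz bounds and the Cauchy--Schwarz inequality. Let $y,y'$ be the integrals corresponding to $q,q'$, and let $L_g,L_\psi$ be Lipschitz constants of $g,\psi$. On $\{\delta_t>0\}$,
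\[
g_t(q'_t,y'_t)-g_t(q_t,y_t)\le\ell\delta_t+L_g(y_t-y'_t)^+\le\ell\delta_t+L_gL_\psi\|G\|_\infty\int_0^t\delta_s^+ds .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:uniform}]
Put $y=(\bar x-\kappa,\ \beta-\bar P,\ -Y-\beta)^\top$. By \eqref{eq:ode} and the price equation, $c\bar Q=y_2+y_3$ and
\[
y'=\mathbf Ay,\qquad
\mathbf A=\begin{pmatrix}0&1/c&1/c\\0&\alpha/c-\alpha&\alpha/c\\\eta&0&0\end{pmatrix},
\]
with boundary values
\begin{equation}\label{eq:bdata}
\big(y_1(0),\ y_2(0),\ y_3(T)+\gamma y_1(T)\big)=\big(\bar x_0-\kappa,\ \beta-p_0,\ \gamma(\zeta-\kappa)-\beta\big).
\end{equation}
The off-diagonal entries of $\mathbf A$ are nonnegative, so $e^{t\mathbf A}$ has nonnegative entries for $t\ge0$. Let $\mathbf e=(0,0,1)^\top$ and $y^\circ(t)=e^{t\mathbf A}\mathbf e$. Since $(y_3^\circ)'=\eta y_1^\circ\ge0$,
\begin{equation}\label{eq:pos}
y^\circ_3(t)+\gamma y^\circ_1(t)\ge y_3^\circ(t)\ge1\qquad\text{for all }t\ge0 .
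\end{equation}
In the notation of \citet{BLW}, $y^\circ=(-\bar x_1,\ \bar P_1,\ B_1+ck\bar x_1)^\top$. Thus $B_1(T)=y_3^\circ(T)+\gamma y_1^\circ(T)\ge1$.

The polynomial $c\det(s-\mathbf A)=cs^3+(c-1)\alpha s^2-\eta s-\alpha\eta$ has a root $r>0$. It factors as
\[
(s-r)(cs^2+a_1s+a_0),\qquad a_0=\frac{\alpha\eta}r>0,\qquad a_1=\frac{a_0+\eta}r>0 .
\]
So the other two eigenvalues have negative real parts. Let $\mathcal V$ be the corresponding two-dimensional invariant subspace. By \eqref{eq:pos}, $\mathbf e\notin\mathcal V$. An eigenvector for $r$ is $y^+=\big(1/r,\ \alpha/(r+\alpha),\ \eta/r^2\big)^\top$.

Every solution of $y'=\mathbf Ay$ has a unique representation
\[
y(t)=\lambda e^{r(t-T)}y^++e^{t\mathbf A}y^-,\qquad(\lambda,y^-)\in\mathbb R\times\mathcal V .
\]
Let $\mathcal B_T(\lambda,y^-)\in\mathbb R^3$ be the left side of \eqref{eq:bdata}. If it vanishes, then $y$ is a multiple of $y^\circ$, and \eqref{eq:pos} forces $y=0$. So $\mathcal B_T$ is invertible for every $T\ge0$. It is continuous in $T$, and as $T\to\infty$ it converges to the map
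\[
(\lambda,y^-)\mapsto\big(y^-_1,\ y^-_2,\ \lambda(\eta/r^2+\gamma/r)\big).
\]
This limit is invertible because $\mathbf e\notin\mathcal V$. Hence $\sup_{T\ge0}\|\mathcal B_T^{-1}\|<\infty$. The estimate for $\bar Q=(y_2+y_3)/c$ follows from \eqref{eq:bdata} and the exponential decay of $e^{t\mathbf A}$ on $\mathcal V$.
\end{proof}

\end{document}
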